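\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathrm{loss}}

\title{The Cost of Improving on Greedy\\ for Minimum Cost Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For Minimum Cost Submodular Cover, the greedy algorithm reaches a $1-\epsilon$ fraction of the threshold at about $\ln(1/\epsilon)$ times the optimal cost. This paper determines how much additional evaluations of the benefit function can improve that guarantee. For a bounded ratio $\beta=(1-\delta)\ln(1/\epsilon)$ on $n$ elements, $\exp((C_*+o(1))\delta^2n/\beta)$ evaluations are necessary and sufficient throughout the superpolynomial, subexponential range. Here $C_*\approx0.35$ is an explicit constant, and the costs are arbitrary. For all parameter values, a simple anytime algorithm attains the optimal exponent up to a constant factor.
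\end{abstract}

\section{Introduction}

Let $S$ be a set of $n\ge2$ elements. A function $f:2^S\to\mathbb R_{\ge0}$ is monotone submodular if every marginal gain $f(X\cup\{i\})-f(X)$ is nonnegative and does not increase as $X$ grows.

\begin{problem}[Minimum Cost Submodular Cover (MCSC)]
Given a value oracle for a monotone submodular $f$, costs $c_i>0$, and $\tau\le f(S)$, find a set $A^*$ that minimizes $c(X)=\sum_{i\in X}c_i$ subject to $f(X)\ge\tau$.
\end{problem}

The greedy algorithm \cite{wolsey,goyal} reaches benefit $(1-\epsilon)\tau$ at cost at most $(\ln(1/\epsilon)+1)c(A^*)$. Crawford \cite{crawford} asked how its solution can be improved when more computation is available, and proposed the evolutionary algorithm EASC for this purpose. EASC beats greedy in experiments. Its proven guarantee, however, remains that of greedy no matter how long it runs. It was left open what any algorithm can guarantee with the extra time.

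\subsection{Contributions}

Let $0<\epsilon\le1/e$, and write
\[
L=\ln(1/\epsilon),\qquad 1\le\beta\le L,\qquad \delta=1-\beta/L .
\]
Call $A$ \emph{good} if $f(A)\ge(1-\epsilon)\tau$ and $c(A)\le\beta c(A^*)$. Let $Q=Q(n,\beta,\epsilon)$ be the least number of evaluations of $f$ with which a randomized algorithm finds a good set, with probability at least $2/3$, on every instance of size $n$.

The main result, Theorem~\ref{thm:sharp}, is the sharp trade-off
\[
\ln Q=(C_*+o(1))\,\delta^2n/\beta
\]
for bounded $\beta$ and $\ln n\ll\delta^2n\ll n$. The upper bound allows arbitrary costs, and the lower bound uses unit costs. As a consequence, the best ratio that $T$ evaluations can guarantee for monotone submodular maximization under a cardinality or knapsack constraint is
\[
1-\frac1e+\Big(\frac1{e\sqrt{C_*}}+o(1)\Big)\sqrt{\frac{\ln T}{n}}\qquad(\ln n\ll\ln T\ll n).
\]

The optimal algorithm, Candidate Elimination (CE), keeps a population of sets that could still be optimal. The population guides the growth of a solution, and failed attempts remove part of the population. The main difficulty is that the survivors can have any distribution. It is shown that, to first order, no distribution is worse than a uniform one.

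As in \cite{crawford}, Theorem~\ref{thm:sharp} counts evaluations. CE uses exponential computation between them. Theorem~\ref{thm:all} therefore gives a second algorithm, Inverse Gap Search (IGS), whose iterations take polynomial time. It has the optimal exponent $\Theta(\delta^2n/\beta)$, up to an additive $O(\ln n)$, for all parameters. The exact constant for fixed $\delta$ or unbounded $\beta$ is not determined here.

\paragraph{Organization.}
Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:results} derives the theorems from three lemmas. The central lemma is proven in Section~\ref{sec:process}, and the other two in the Appendix.

\paragraph{Notation.}
Assume $A^*\neq\emptyset$. The \emph{residual} of $X$ is $r(X)=1-\min\{f(X),\tau\}/\tau$. If $r(X)>0$, the \emph{relative gain} of $i$ is $w_i(X)=1-r(X\cup\{i\})/r(X)$. For a distribution $\nu$ on sets, $\nu(i)$ is the probability that the set contains $i$. For a set $O$, $O_i$ is the indicator of $i\in O$, and $O_{-i}=O\setminus\{i\}$. Entropy $H$ and mutual information $I$ are in nats, and $u^+=\max\{u,0\}$.

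\subsection{Related Work}\label{sec:related}

The evolutionary algorithms of Qian et al.\ \cite{qian} and Crawford \cite{crawford} are analyzed by showing that they imitate greedy. Feldman and Kuhnle \cite{fk}, extending Filmus et al.\ \cite{fss}, found the optimal constant bicriteria ratios for cardinality constraints of fixed density. These results locate the point at which polynomial time stops being enough. They do not give the cost of passing it.

Nemhauser and Wolsey \cite{nw} proved that partial enumeration followed by greedy is optimal for maximization with $O(n^{q+1})$ evaluations, when the cardinality bound is fixed. For unrestricted cardinality, Li et al.\ \cite{llv} proved hardness at $1-1/e+\Omega(n^{-1/4})$. The bound of Jiang et al.\ \cite{jiang}, which also covers quantum algorithms, gives $\exp(\Omega(\delta^3n))$ evaluations for the ratio $1-1/e+\delta$. Esmer et al.\ \cite{esmer1,esmer2} found the optimal way to convert an approximation algorithm into a better exponential-time one. Their model treats the given algorithm as a black box, so their lower bounds do not apply when the values of $f$ are visible.

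Several known ideas are used below. Candidate elimination follows the halving method of learning theory \cite{littlestone}. Adding elements at rates given by a fractional solution comes from measured continuous greedy \cite{fns}. The analysis uses planting \cite{aco}, and it reveals random coordinates to remove correlations as in \cite{montanari,rt}. The seeds are a form of partial enumeration \cite{sviridenko}. The sampling rule of IGS is inverse gap weighting from bandit learning \cite{abe}. The hard functions hide a single optimum, as those of \cite{nw,fk} do.

\section{Algorithms for MCSC}\label{sec:alg}

Both algorithms rest on the usual consequence of submodularity:
\begin{equation}\label{eq:basic}
r(X\cup O)=0<r(X)\quad\Longrightarrow\quad\sum_{i\in O\setminus X}w_i(X)\ge1 .
\end{equation}

\subsection{Seeds, Gaps and Loss}

A \emph{seed} is a pair $(Z,U)$. Here $Z\subseteq S$, and $U$ is a prefix of $S\setminus Z$ sorted in increasing order of either $c_i$ or $r(Z)-r(Z\cup\{i\})$. A \emph{completion} starts from $P=Z$ and adds elements of $U$ one at a time, until $r(P)\le\epsilon$ or none remain. The \emph{greedy completion} always adds an element that maximizes $w_i(P)/c_i$.

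Given a price $\theta\ge0$, the \emph{gap} of $i$ is
\[
\ell_i=c_i-\theta w_i(P).
\]
The \emph{loss} of a completion is the sum of $\ell_i^+$ over its elements, each measured when it is added. To \emph{saturate} $P$ is to continue the completion for as long as some element has $\ell_i\le0$, adding such an element each time. A set grown from $\emptyset$ without loss has $c(P)\le\theta\ln(1/r(P))$, so its cost-effectiveness in the sense of EASC is at most $\theta$. Both algorithms choose a price below the one greedy can guarantee, and then control the loss.

\subsection{Candidate Elimination (CE)}

Let $\mu$ be a distribution on subsets of $U$. A \emph{guided process} consists of random distributions $\nu_t$ on the support of $\mu$ and a growing random set $X_t$, for $t\in[0,1]$. It starts at $X_0=\emptyset$. Elements join one at a time, and given the past, each $i\notin X_t$ joins at rate $\beta\nu_t(i)$. Lemma~\ref{lem:process} supplies the process that CE uses. It depends only on $\mu$ and the costs, so sampling it requires no evaluations.

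CE has parameters $K$ and $\Gamma$. It tries each seed with $|Z|\le20$ and each $B\in\{c_ij/n:i\in S,\ n\le j\le n^2\}$, where $j$ is an integer. For each choice it does the following.
\begin{enumerate}
\item Run the greedy completion.
\item Delete from $U$ the elements with $c_i>2\delta B$. Set $\theta=(1-K\delta)B$ and
\[
\mathcal C=\{O\subseteq U:(1-1/n)B\le c(O)\le B\}.
\]
\item Run $\lceil n^3e^\Gamma\rceil$ rounds, stopping early if $\mathcal C$ is empty. Each round builds a completion.
\begin{enumerate}
\item Sample the guided process for the uniform distribution $\mu$ on $\mathcal C$. Set $P=Z$ and saturate.
\item Whenever an element outside $P$ joins $X_t$, add it to $P$ and saturate.
\item At time $1$, finish greedily.
\end{enumerate}
Say that $P$ \emph{refutes} $O$ if $\sum_{i\in O\setminus P}w_i(P)<1$. If, during (a) or (b), a saturated $P$ with $r(P)>\epsilon$ refutes at least an $e^{-\Gamma}/n$ fraction of $\mathcal C$, then the refuted sets are deleted and the round is aborted.
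\end{enumerate}
CE returns the cheapest set found with $r(P)\le\epsilon$. It makes $n^{O(1)}e^\Gamma$ evaluations.

\subsection{Inverse Gap Search (IGS)}

IGS is given $\epsilon$ but not $\beta$. It keeps the cheapest set found with $r(P)\le\epsilon$, and repeats the following iteration.
\begin{enumerate}
\item Choose a size uniformly from $\{0,\dots,n\}$, and a uniformly random $Z$ of that size. Choose $U$ by picking one of the two orders and a prefix length uniformly.
\item With probability $1/2$ set $\theta=0$. Otherwise choose $i\in S$ uniformly, and then $\theta\in[0,nc_i]$ uniformly.
\item Run the greedy completion. Also run the completion that alternates between saturating and adding one random element, chosen with probability proportional to $1/\ell_i$.
\end{enumerate}

\section{Approximation Results}\label{sec:results}

Let $h(y)=y\ln y-y+1$. For $z\ge0$ and $t>0$, let $y_z(t)\ge1$ solve $t\,h(y)=z$. Define
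\begin{equation}\label{eq:C}
g(z)=\int_0^1t\,y_z(t)\,dt,\qquad C_*=\sup_{z>0}\frac{z}{g(z)^2}.
\end{equation}
Numerically $C_*\approx0.35$, although the proofs use only the definition. Informally, $z$ measures the evaluation budget. At a fraction $t$ of the final size, the luckiest set that can be sampled holds $y_z(t)$ times its expected share of $A^*$. The function $g$ adds up the resulting savings.

Since $h(y)=\max_\lambda(\lambda y-e^\lambda+1)$,
\begin{equation}\label{eq:dual}
t\,y_z(t)=\inf_{\lambda>0}\frac{z+t(e^\lambda-1)}{\lambda}.
\end{equation}
Thus $t\,y_z(t)$ is concave and nonnegative in $t$. For $0<t\le1$ and $y=y_z(t)$, it follows that
\begin{equation}\label{eq:gfacts}
ty\le2g(z),\qquad \frac z{g(z)^2}\le\frac{4h(y)}{ty^2}.
\end{equation}
In particular $0<C_*<\infty$. The function $g$ increases continuously from $g(0)=1/2$ to infinity.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ with $\beta$ bounded, $\delta\to0$ and $\delta^2n/\ln n\to\infty$. Then
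\[
\ln Q=(C_*+o(1))\frac{\delta^2n}{\beta}.
\]
The lower bound holds even for unit costs.
\end{theorem}

\begin{corollary}\label{cor:max}
Suppose $\ln T/\ln n\to\infty$ and $\ln T=o(n)$. Consider monotone submodular maximization under a cardinality constraint, or under a knapsack constraint. The best ratio that $T$ evaluations guarantee with probability $2/3$ is
\[
1-1/e+\big(1/(e\sqrt{C_*})+o(1)\big)\sqrt{(\ln T)/n}.
\]
\end{corollary}

\begin{theorem}\label{thm:all}
For all $n$, $\epsilon$ and $1\le\beta\le L$, IGS holds a good set after $n^{O(1)}\exp(O(\delta^2n/\beta))$ iterations in expectation, where the implied constants are absolute. Conversely, $Q+1\ge\frac13\exp(\delta^2n/(7\beta))$.
\end{theorem}

Three lemmas are needed. The first removes the effect of large elements.

\begin{lemma}\label{lem:seed}
Let $L\ge1$, $0<\delta\le1/100$ and $\beta\ge\max\{1,(1-\delta)L\}$. There is a seed with $|Z|\le20$ and $Z\subseteq A^*\subseteq Z\cup U$ such that either its greedy completion is good, or the following hold for $O^*=A^*\setminus Z$ and $D=c(O^*)>0$.
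\begin{itemize}
\item[i.] Every $i\in O^*$ has $c_i\le2\delta D$.
\item[ii.] For $\theta\ge D/2$, every completion with $\theta L+\loss\le\beta D$ is good.
\end{itemize}
\end{lemma}

The second is the central one. Call $\nu$ \emph{light} if $\nu(\mathcal R)\le e^\Gamma\mu(\mathcal R)+1/n$ for every family of sets $\mathcal R$. The \emph{overlap} of a guided process is $\Omega_t=\sum_{i\in X_t}c_i\nu_t(i)$.

\begin{lemma}\label{lem:process}
In the regime of Theorem~\ref{thm:sharp}, fix $\eta\in(0,1]$ and let $\Gamma=(1+\eta)^4C_*\delta^2n/\beta$. There is a constant $K\ge2$ such that the following holds for large $n$. Suppose $|U|\le n$, all costs in $U$ are at most $2\delta B$, and $\mu$ is any distribution on subsets of $U$ with cost in $[(1-1/n)B,B]$. Then there is a guided process in which each $\nu_t$ is light with probability at least $1-n^{-2}$, and
\[
\int_0^1\E\min\{\Omega_t,K\delta B\}\,dt\ge(1+\eta/4)\,\delta B .
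\]
\end{lemma}

The third turns a tail bound into a hard instance.

\begin{lemma}\label{lem:hard}
Let $O$ be a uniformly random $k$-subset of $S$. Let $a:[0,\infty)\to[0,\infty)$ be continuous, with finitely many linear pieces whose slopes lie in $(0,1/2]$. Suppose that $\Pr[|O\cap X|>a(|X|)]\le p$ for every $X$, and that
\[
a(\beta k)<k,\qquad\int_0^{\beta k}\frac{ds}{k-a(s)}<L .
\]
Then every algorithm with $T$ evaluations has a unit-cost instance on which it finds a good set with probability at most $(T+1)p$.
\end{lemma}

The tail bounds come from Hoeffding's comparison with sampling with replacement \cite{hoeffding}. For $\kappa=k/n$ and $\lambda>0$, it gives
\begin{equation}\label{eq:tail}
\Pr[|O\cap X|>u]\le\exp\big(\kappa|X|(e^\lambda-1)-\lambda u\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\eta\in(0,1)$, and run CE with the $K$ and $\Gamma$ of Lemma~\ref{lem:process}. Consider the seed of Lemma~\ref{lem:seed}, and assume that its greedy completion is not good. CE tries some $B$ with $(1-1/n)B\le D\le B$. For this $B$, the set $O^*$ lies in $\mathcal C$, and by \eqref{eq:basic} it is never refuted. By Lemma~\ref{lem:seed}, a round that is not aborted yields a good set if
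\begin{equation}\label{eq:allowed}
\loss\le\beta B\big((K-1)\delta-1/n\big).
\end{equation}
For an aborted round, count the loss up to the time of the abort.

\paragraph{Part One.} First, the loss up to time $1$ is bounded. While the round is running, let $e_t$ be the $\nu_t$-measure of the sets refuted by $P$. Afterwards let $e_t=0$. If $\nu_t$ is light then $e_t\le2/n$, so $\E e_t\le3/n$.

Saturation adds no loss. Between additions, all gaps are positive and $X_t\subseteq P$. Hence loss accumulates at rate
\[
\beta\sum_{i\notin P}\nu_t(i)\big(c_i-\theta w_i(P)\big)\le\beta\big(B-\Omega_t-\theta(1-e_t)\big)\le\beta\big((K\delta B-\Omega_t)^++Be_t\big).
\]
By Lemma~\ref{lem:process} and $1/n=o(\delta)$, the expected loss up to time $1$ is at most $\beta(K-1-\eta/4+o(1))\delta B$.

\paragraph{Part Two.} Second, the greedy finish is shown to add little. Let $M$ be the sum of the relative gains of the elements that entered $P$ by joining $X_t$. Each had a positive gap, so its relative gain is below $2\delta B/\theta\le3\delta$. The relative gains of all but the last element of a completion sum to less than $L$, so $M\le L+1$. Therefore $M$ differs from its compensator by a martingale term with second moment at most $3\delta(L+1)$.

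Let $F$ be the event that the round is still running at time $1$. On $F$, the compensator is at least $\beta\int_0^1(1-e_t)\,dt$. Since $L-\beta=o(1)$, it follows that $\E[(L-M)^+1_F]=o(1)$.

By \eqref{eq:basic}, each element of the greedy finish has $c_i\le Bw_i$, and so $\ell_i\le K\delta c_i$. These elements cost at most $B(L-M)^++2\delta B$ in total. Their expected loss is thus $o(\delta B)$.

\paragraph{Part Three.} Third, the rounds are counted. By Markov's inequality, \eqref{eq:allowed} holds with probability at least $\eta/(5K)$, whatever happened in earlier rounds. With at least this probability, then, a round is aborted or yields a good set.

Each abort deletes at least an $e^{-\Gamma}/n$ fraction of $\mathcal C$, and $1\le|\mathcal C|\le2^n$. So there are at most $n^2e^\Gamma$ aborts, and the expected number of rounds until a good set appears is $O(n^2e^\Gamma)$. Hence CE succeeds with probability $1-o(1)$, and $\ln Q\le\Gamma+O(\ln n)$. Letting $\eta\to0$ gives the upper bound.

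\paragraph{Part Four.} Last comes the lower bound. Fix $z$ with $z/g(z)^2\ge(1-\eta)C_*$. Let $A(t)$ be the minimum in \eqref{eq:dual} over a finite set of values of $\lambda$. By monotone convergence, this set can be chosen so that $\int_0^1A\le(1+\eta)g(z)$. Put
\[
k=\Big\lfloor\frac{(1-\eta)\delta n}{\beta g(z)}\Big\rfloor,\qquad\kappa=\frac kn,\qquad a(s)=\kappa\beta k\,A\Big(\frac s{\beta k}\Big).
\]
Since $\kappa\to0$, for large $n$ the slopes of $a$ lie in $(0,1/2]$ and $a(\beta k)<k$. Moreover,
\[
\int_0^{\beta k}\frac{ds}{k-a(s)}=\beta\int_0^1\frac{dt}{1-\kappa\beta A(t)}\le\beta\big(1+(1-\eta^2)\delta+O(\delta^2)\big)<L .
\]
Applying \eqref{eq:tail} with the $\lambda$ that attains $A(|X|/(\beta k))$ gives $p=\exp(-\kappa\beta kz)$. By Lemma~\ref{lem:hard},
\[
\ln Q\ge\big((1-\eta)^3C_*-o(1)\big)\delta^2n/\beta .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
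Take $\beta=1$, so that $1-\epsilon=1-1/e+\delta/e+O(\delta^2)$. Take $\delta=(1\mp\eta)\sqrt{(\ln T)/(C_*n)}$, with the minus sign for the algorithm and the plus sign for the lower bound.

Let $v$ be the best value of a feasible singleton. The optimal value lies in $[v,nv]$, so one of the thresholds $\tau=vj/n$ with $n\le j\le n^2$ is between $1-1/n$ times the optimum and the optimum. For this $\tau$, a good set respects the budget. Running CE for every such threshold gives the algorithm.

On the instances of Lemma~\ref{lem:hard}, the best $k$-set has value $1$. The proof of that lemma bounds the probability of finding any set of size at most $k$ and value at least $1-\epsilon$. This gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For the upper bound, replace $\delta$ by $\max\{\delta,1/n\}$. It suffices to show that one iteration succeeds with probability $n^{-O(1)}\exp(-O(\delta^2n/\beta))$.

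\paragraph{Part One.} Suppose $\delta\le1/100$. The seed of Lemma~\ref{lem:seed} is chosen with probability $n^{-O(1)}$. Assume that its greedy completion is not good. With probability $n^{-O(1)}$, the price satisfies $(1-3\delta)D\le\theta\le(1-2\delta)D$. A loss of at most $\delta LD$ then gives a good set.

Run the random completion in continuous time, adding $i$ at rate $\rho/\ell_i$, where $\rho=LD/(24n)$. Saturation takes no time. Compare this with a \emph{tilted} process, in which the rate of each element of $O^*$ is larger by $1$. Whenever either process is waiting, \eqref{eq:basic} gives
\[
0<\sum_{i\in O^*\setminus P}\ell_i\le c(O^*\setminus P)-\theta\le3\delta D .
\]
So the elements of $O^*$ added at random cost at most $3\delta D+2\delta D$ in total. The tilted process adds such cost at rate at least $\theta$, and hence its expected duration is at most $6\delta$.

Its loss grows at rate at most $n\rho+3\delta D$, so its expected loss is at most $\delta LD/2$. It therefore succeeds with probability at least $1/2$.

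Raising a rate from $\lambda$ to $\lambda+1$ contributes $(\lambda+1)\ln(1+1/\lambda)-1\le1/\lambda$ to the relative entropy per unit time. The relative entropy of the tilted process from the original is thus at most $\Delta=6\delta\cdot3\delta D/\rho=432\delta^2n/L$. By data processing, the original succeeds with probability at least $\exp(-2(\Delta+\ln2))$.

\paragraph{Part Two.} Suppose $\delta>1/100$. Now a success probability of $n^{-O(1)}e^{-4n/\beta}$ is enough. If $\beta<2$, the choice $Z=A^*$ has such a probability.

If $\beta\ge2$, consider $Z=\emptyset$, $U=S$ and $\theta=0$. Elements are then added in the order of independent exponential clocks with rates $1/c_i$. Let $u=\beta c(A^*)/(4n)$. All clocks of $A^*$ ring by time $u$ with probability
\[
\prod_{i\in A^*}(1-e^{-u/c_i})\ge e^{-c(A^*)/u}=e^{-4n/\beta}.
\]
Independently, with probability at least $1/2$, the other elements that ring by then cost at most $2nu=\beta c(A^*)/2$. If both events occur, the completion is good.

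\paragraph{Part Three.} For the lower bound, let $k=\lfloor\delta n/(3.5\beta)\rfloor$ with the original $\delta$. The claim is trivial if $k=0$. Otherwise take $a(s)=\delta k/2+\delta s/(2\beta)$. Then $a(\beta k)=\delta k$, so the integral in Lemma~\ref{lem:hard} is below $\beta/(1-\delta)=L$. With $\lambda=1$, \eqref{eq:tail} gives $p=e^{-\delta k/2}\le2\exp(-\delta^2n/(7\beta))$, and the claim follows.
\end{proof}

\section{Construction of the Guided Process}\label{sec:process}

A set $O$ is drawn from $\mu$, and part of it is hidden in a growing noise set. The distribution $\nu_t$ is the posterior of $O$ given the current noisy set, without its history. For this reason the whole budget $\Gamma$ is available at every time $t$.

The set $X_t$ can follow the noise only if the posterior marginals stay close to the noise rates. This is arranged by first revealing a small part of $O$. The proof shows that either the marginals then stay close, or a fixed light distribution already gives enough overlap.

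\begin{proof}[Proof of Lemma~\ref{lem:process}]
Scale the costs so that $B=\delta n$, and let $\Gamma_0=C_*\delta^2n/\beta$. Asymptotic notation may depend on $\eta$ and on the bound on $\beta$. It is uniform in $\mu$, the costs and $t$. The cap in the lemma is handled by
\begin{equation}\label{eq:cap}
\min\{N,K\delta B\}\ge N-N^2/(K\delta B)\qquad(N\ge0).
\end{equation}

\paragraph{Part One: revealing coordinates.}
Draw $O\sim\mu$. Give each $i$ an independent exponential clock of rate $c_i$, and reveal $O_i$ when it rings. Let $W_b$ record the ring times and the values revealed up to time $b$. The function $\Phi(b)=\sum_ic_iH(O_i\mid W_b)$ is nonnegative and nonincreasing.

Let $\alpha=\delta^{7/4}$. Comparison with a Bernoulli law of mean $\delta^3$ gives $H(O_i)\le3\mu(i)\ln(1/\delta)+2\delta^3$. Hence
\[
\Phi(\alpha)\le\sum_ic_ie^{-\alpha c_i}H(O_i)\le3B\ln(1/\delta)+2\delta^3n/\alpha\le4B\ln(1/\delta).
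\]
The interval $[\alpha,\delta^{3/2}]$ contains $\lfloor\delta^{-1/4}\rfloor-1$ consecutive intervals of length $\alpha$. So there is an $a$ with
\begin{equation}\label{eq:plateau}
a+\alpha\le\delta^{3/2},\qquad\Phi(a)-\Phi(a+\alpha)=o(B).
\end{equation}
Let $W=W_a$ and $p_i=\Pr[i\in O\mid W]$. Note that $(1-1/n)B\le\sum_ic_ip_i\le B$.

\paragraph{Part Two: planting.}
Define the following functions of $W$:
\[
s_i=\min\{\beta p_i,8\delta\},\qquad m_i=(1+\eta)\delta\min\big\{2,\sqrt{c_ip_i/\delta}\big\}.
\]
Let $z_i\ge0$ be smallest with $s_ig(z_i)\ge m_i$. Let $t_0=\eta/16$. Put $y_i(t)=y_{z_i}(t)$ for $t\ge t_0$, and $y_i(t)=1$ otherwise. Finally, put
\[
\sigma_i(t)=s_it,\qquad x_i(t)=\sigma_i(t)\,y_i(t).
\]
The argument $t$ is omitted when it is clear.

If $z_i>0$, then $s_i/2<m_i\le4\delta$, so $s_i=\beta p_i$ and $s_ig(z_i)=m_i$. Together with \eqref{eq:gfacts}, this shows that $s_it\,y_{z_i}(t)\le8\delta$ for all $i$ and $t$. Consequently
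\begin{equation}\label{eq:x}
x_i(t)\le8\delta,\qquad\int_0^1x_i(t)\,dt\ge m_i-\eta\delta/2 .
\end{equation}
It also shows that
\begin{equation}\label{eq:active}
y_i>1\quad\Longrightarrow\quad x_i^2\le4m_i^2\le16\delta c_ip_i,\quad\sigma_i\ge t_0p_i,\quad p_iy_i\le8\delta/t_0 .
\end{equation}
The inequality $u\min\{2,\sqrt u\}\ge(3u-1)/2$, applied with $u=c_ip_i/\delta$, gives
\begin{equation}\label{eq:gain}
\sum_ic_ip_im_i\ge(1+\eta)(1-2/n)\,\delta B .
\end{equation}

With independent uniform variables $\xi_i,\xi_i'\in[0,1]$, define
\[
R_t=\{i:\xi_i\le\sigma_i\},\qquad Y_t=R_t\cup\Big\{i\in O:\xi_i'\le\frac{x_i-\sigma_i}{1-\sigma_i}\Big\}.
\]
Given $O$ and $W$, elements belong to $Y_t$ independently. The probability is $x_i$ for $i\in O$, and $\sigma_i$ otherwise.

\paragraph{Part Three: the posteriors are light.}
Fix $t$ and $b\in\{a,a+\alpha\}$. It is shown that the posterior $\nu$ of $O$ given $(W_b,Y_t)$ is light with probability at least $1-n^{-2}$.

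Define a reference law for this observation that does not depend on $O$. The clocks are unchanged, each revealed value is an independent Bernoulli variable of mean $\delta/(1+c_i)$, and $Y_t$ is replaced by $R_t$. (Set $p_i=0$ on records that are impossible under $\mu$.) Let $\Lambda=\Lambda_1\Lambda_2$ be the likelihood ratio of the observation given $O$ against this law. The factor $\Lambda_1$ comes from $W_b$, and $\Lambda_2$ comes from $Y_t$. Let $0<\gamma\le1/10$ be a constant, chosen below.

Element $i$ is revealed with probability at most $\min\{1,u_i\}$, where $u_i=\delta^{3/2}c_i$. If $i\notin O$, its factor in $\E[\Lambda_1^\gamma\mid O]$ is at most $1+2\delta^{5/2}$. If $i\in O$, then $((1+c_i)/\delta)^\gamma\le\delta^{-1/4}(1+u_i)$, so its factor is at most $1+2\delta^{5/4}c_i$. Since $c(O)\le\delta n$,
\[
\E[\Lambda_1^\gamma\mid O]\le e^{o(\Gamma_0)}.
\]

Only elements $i\in O$ with $y_i>1$ contribute to $\Lambda_2$. With the index dropped, the factor of such an element in $\E[\Lambda_2^\gamma\mid O,W_b]$ is
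\begin{align*}
\sigma y^{1+\gamma}+(1-\sigma)\Big(1-\frac{x-\sigma}{1-\sigma}\Big)^{1+\gamma}
&\le1+\sigma\big(y^{1+\gamma}-1-(1+\gamma)(y-1)\big)+2x^2\\
&\le1+\gamma(1+\gamma)y^\gamma\sigma h(y)+2x^2 .
\end{align*}
The first step uses $(1-u)^{1+\gamma}\le1-(1+\gamma)u+u^2$. The second compares second derivatives on $[1,y]$. By the choice of $z$,
\[
\sigma h(y)=sz=\frac z{g(z)^2}\cdot\frac{m^2}s\le\frac z{g(z)^2}\cdot\frac{(1+\eta)^2\delta c}\beta .
\]
Choose $\gamma$, depending only on $\eta$, so that $(1+\gamma)y^\gamma z/g(z)^2\le(1+\eta)C_*$ always holds. For $y$ above a constant, this follows from \eqref{eq:gfacts} and $t\ge t_0$, for every $\gamma\le1/10$. For the remaining $y$, it follows from \eqref{eq:C} once $\gamma$ is small. By \eqref{eq:active}, the terms $2x^2$ sum to $O(\delta^3n)$. Therefore
\[
\E\Lambda^\gamma\le\exp\big(\gamma(1+\eta)^3\Gamma_0+o(\Gamma_0)\big).
\]
Since $\ln n=o(\Gamma_0)$, Markov's inequality gives $\Pr[\Lambda>e^\Gamma/n^4]\le n^{-4}$.

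Let $\bar\Lambda$ be the density of the unconditional law of the observation against the reference law. Then $\Pr[\bar\Lambda<n^{-4}]\le n^{-4}$, and Bayes' rule gives $\nu(\{O\})/\mu(\{O\})=\Lambda/\bar\Lambda$. So the family of sets on which $\nu$ exceeds $e^\Gamma\mu$ has expected $\nu$-measure at most $2n^{-4}$. Another use of Markov's inequality proves the claim.

\paragraph{Part Four: the concentrated case.}
Suppose that some light $\nu$ on the support of $\mu$ has $\sum_ic_i\nu(i)^2\ge10\delta B$. Each term is at most $2\delta B$, so the sum over some set $J$ lies in $[10\delta B,12\delta B]$. Take $\nu_t=\nu$ for all $t$, and let
\[
N_t=\sum_{i\in J\cap X_t}c_i\nu(i)\le\Omega_t .
\]
The events $i\in X_t$ are independent, with probabilities between $t\nu(i)/2$ and $\beta\nu(i)$. Hence $\int_0^1\E N_t\,dt\ge2.5\,\delta B$ and $\E N_t^2=O(\delta^2B^2)$. For a large constant $K$, \eqref{eq:cap} proves the lemma in this case. From now on, assume that no such $\nu$ exists.

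\paragraph{Part Five: the marginals barely move.}
Fix $t$, and write $Y=Y_t$ and $W'=W_{a+\alpha}$. Let $\pi_j'=\Pr[j\in O\mid W',Y_{-j}]$. Parts Three and Four, with Jensen's inequality, give
\[
\sum_jc_j\,\E(\pi_j')^2\le\sum_jc_j\,\E\big(\Pr[j\in O\mid W',Y]^2\big)\le10\delta B+B/n^2\le11\delta B .
\]
Given $W'$ and $Y_{-j}$, element $j$ belongs to $Y$ with probability $\sigma_j+(x_j-\sigma_j)\pi_j'$. The relative entropy of this Bernoulli law from the one with mean $\sigma_j$ is at most their $\chi^2$-divergence. Since $\sigma_j$ is a function of $W$, the chain rule and \eqref{eq:active} give
\[
I(Y;W'\mid W)\le\sum_jI(Y_j;W',Y_{-j}\mid W)\le\E\sum_{j:y_j>1}\frac{x_j^2(\pi_j')^2}{\sigma_j(1-\sigma_j)}=O(\delta^2B).
\]

The same information can be counted from the other side. Given $W$, the clocks after time $a$ are independent of $(O,Y)$, and they reveal $O_i$ at rate $c_i$. Differentiating $H(Y\mid W_b)$ in $b$ therefore gives
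\[
I(Y;W'\mid W)=\int_a^{a+\alpha}\sum_ic_i\,I(O_i;Y\mid W_b)\,db .
\]
So for some $b$ the integrand is $O(\delta^2B/\alpha)=o(B)$. For this $b$, \eqref{eq:plateau} yields
\[
\sum_ic_i\,I(O_i;Y\mid W)\le\Phi(a)-\Phi(b)+\sum_ic_i\,I(O_i;Y\mid W_b)=o(B).
\]

Let $\pi_i(t)=\Pr[i\in O\mid W,Y_t\setminus\{i\}]$ and $\rho_i(t)=\min\{1,\pi_i(t)/p_i\}$, with $\rho_i(t)=1$ if $p_i=0$. For $\pi\le p$, the relative entropy of a Bernoulli law of mean $\pi$ from one of mean $p$ is at least $(p-\pi)^2/(2p)$. By Cauchy--Schwarz, uniformly in $t$,
\begin{equation}\label{eq:flat}
\E\sum_ic_ip_i\big(1-\rho_i(t)\big)\le\Big(2B\sum_ic_i\,I(O_i;Y_t\mid W)\Big)^{1/2}=o(B).
\end{equation}

\paragraph{Part Six: following the noise.}
Let $\nu_t$ be the posterior of $O$ given $(W,Y_t)$. Part Three gives the required lightness. Bayes' rule and \eqref{eq:x} show that $\nu_t(i)\ge(1-8\delta)\pi_i(t)$ whether or not $i\in Y_t$. If $i\in Y_t$, then \eqref{eq:active} also gives
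\begin{equation}\label{eq:bayes}
\nu_t(i)=\frac{\pi_iy_i}{1+\pi_i(y_i-1)}\ge(1-8\delta/t_0)\,\rho_i(t)\,p_iy_i(t).
\end{equation}

Regard $O$, $W$ and the $\xi_i'$ as known at time $0$, and reveal $R_t$ over time. An element $i\notin R_t$ then joins $R_t$ at rate $\lambda_i(t)=s_i/(1-s_it)$. When it does, \emph{accept} it with probability $\min\{1,\beta\nu_{t-}(i)/\lambda_i(t)\}$, using a fresh coin. Accepted elements are put into $X_t$. In addition, let each $i\notin X_t$ join $X_t$ on its own, at the rate needed to make its total rate $\beta\nu_t(i)$. This defines a guided process, and it does not change the law of $R$ or $Y$.

Let $N_t$ be the sum of $c_i\rho_i(t)p_iy_i(t)$ over the elements accepted by time $t$. By \eqref{eq:bayes}, $\Omega_t\ge(1-O(\delta))N_t$.

The function $\rho_i(\cdot)$ does not depend on $\xi_i$, and $\beta p_i\ge s_i$. Condition on $O$, $W$, all $\xi'_j$, and all $\xi_j$ with $j\ne i$. Then $i$ is accepted by time $t$ with probability at least $(1-8\delta)^2s_i\int_0^t\rho_i(u)\,du$. Hence
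\[
\E N_t\ge(1-8\delta)^2\,\E\sum_ic_ip_ix_i(t)\,\frac1t\int_0^t\rho_i(t)\rho_i(u)\,du\ge\E\sum_ic_ip_ix_i(t)-o(\delta B).
\]
The last step uses $\rho\rho'\ge1-(1-\rho)-(1-\rho')$, the bound $x_i\le8\delta$, and \eqref{eq:flat}. By \eqref{eq:x} and \eqref{eq:gain},
\[
\int_0^1\E N_t\,dt\ge\big(1+\eta/2-o(1)\big)\delta B .
\]

Finally, $N_t\le\sum_{i\in R_t}c_ip_iy_i(t)$. Given $W$, this is a sum of independent terms with mean at most $8\delta B$. Each term is at most $2\delta B$, since $p_iy_i\le1$ for large $n$. So $\E N_t^2\le80\,\delta^2B^2$, and \eqref{eq:cap} with $K\ge640/\eta$ completes the proof.
\end{proof}

\section{Appendix}

\subsection{Seeds}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
If $|A^*|\le20$, take $Z=A^*$. Otherwise a seed with $|Z|=20$ and a number $\omega$ are chosen in one of two ways. If $r(Z)\le\epsilon$ then $Z$ is good, so assume $r(Z)>\epsilon$. The cost available for the added elements is $\beta D+(\beta-1)c(Z)$.

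Case (i): $L\le3/2$. Build $Z$ by repeatedly taking the element of $A^*$ that reduces $r$ the most. Let $v=1-r(Z)$ and $\omega=v/4$. Let $U$ consist of the $i\notin Z$ with $r(Z)-r(Z\cup\{i\})\le v/20$. By submodularity, $O^*\subseteq U$, and throughout a completion every $i\in U$ has $w_i\le v/(20\epsilon)\le\omega$. Since $r(Z)\le e^{-v}$, the relative gains of a completion sum to at most $L-v+\omega\le L(1-2\omega)$. For $\theta\ge D/2$, the added elements therefore cost at most $\theta L-\omega LD+\loss$.

Case (ii): $L>3/2$. Let $Z$ be the $20$ most expensive elements of $A^*$, and let $\omega D$ be the least cost in $Z$. Let $U=\{i\notin Z:c_i\le\omega D\}$. Counting the last element separately, the added elements cost at most $\theta L+\loss+\omega D$. Here $\beta-1\ge L/4$, so the available cost is at least $\beta D+5\omega LD$.

In both cases, a completion is good whenever $\theta\ge D/2$ and
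\[
\theta L+\loss\le\beta D+\omega LD .
\]
This proves property ii. By \eqref{eq:basic}, the greedy completion has no loss at $\theta=D$. It is therefore good if $\omega\ge\delta$.

Suppose that $\omega<\delta$. In Case (ii), property i is immediate. In Case (i), suppose some $j\in O^*$ has $c_j>2\delta D$. The rest of $O^*$ costs at most $(1-\delta)^2D$, and its relative gains always sum to at least $1-\delta$. So the greedy completion has no loss at $\theta=(1-\delta)D$, and it is good.
\end{proof}

\subsection{Hard Instances}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $d(s)=(k-a(s))^+$, and let $s_1>\beta k$ be its first zero. For $j=0,1,2$, define
\[
G_j(s)=d(s)^{-j}\exp\Big(-\int_0^s\frac{du}{d(u)}\Big)\quad(s<s_1),\qquad G_j(s)=0\quad(s\ge s_1).
\]
On $[0,s_1)$, away from the breakpoints of $d$,
\[
G_0'=-G_1,\qquad G_1'=-(1+d')G_2,\qquad G_2'=-(1+2d')G_2/d .
\]
Since $d'\ge-1/2$, all three functions are nonincreasing. In particular $G_2$ is bounded, so $G_0$ and $G_1$ are continuous at $s_1$.

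For real $x\in[0,k]$ and $y\ge0$, let $s=x+y$ and
\[
R(x,y)=\begin{cases}G_0(s)&\text{if }k-x\ge d(s),\\ (k-x)\,G_1(t)&\text{if }k-x<d(s),\end{cases}
\]
where $t=t(y)$ solves $t+d(t)=k+y$. In the second region there is a unique such $t\in[0,s)$, because $t+d(t)$ is increasing and $d(0)\le k+y<s+d(s)$. As $t'(y)=1/(1+d'(t))$, the negative gradient of $R$ in the two regions is
\[
\big(G_1(s),\,G_1(s)\big)\qquad\text{and}\qquad\big(G_1(t),\,(k-x)G_2(t)\big).
\]
On the common boundary $t=s$, so the values and the gradients agree there. Within each region, both coordinates of the negative gradient are nonnegative and nonincreasing in $x$ and $y$. A line parallel to an axis changes region at most once, so the same holds everywhere. Hence
\[
f_O(X)=1-R\big(|X\cap O|,\,|X\setminus O|\big)
\]
is monotone submodular, with $f_O(\emptyset)=0$ and $f_O(O)=1$. With unit costs and $\tau=1$, the optimal cost is at most $k$.

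Fix the random bits of an algorithm, and run it on $f_0(X)=1-G_0(|X|)$. Its queries and output are at most $T+1$ sets, which do not depend on $O$. Except with probability $(T+1)p$, each of them satisfies $|X\cap O|\le a(|X|)$, and so $f_O(X)=f_0(X)$. In that event the algorithm returns the same set on $f_O$. This set either has more than $\beta k$ elements, or has residual at least $G_0(\beta k)>e^{-L}=\epsilon$. Averaging over the random bits and $O$ completes the proof.
\end{proof}

\end{document}
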